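\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{clrscode3e}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\setlist[enumerate,1]{label={\rm(\roman*)},leftmargin=2em}

\def\e{\varepsilon}
\def\Z{\mathbb Z}
\def\Q{\mathbb Q}
\def\tO{\widetilde O}
\def\tr{\mathsf T}

\begin{document}

\title[An exact algorithm for the spectral expansion]{An exact algorithm to evaluate the spectral expansion of a sparse graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be a connected $(q+1)$-regular graph on $n$ vertices with adjacency eigenvalues $\lambda_1>\lambda_2\geq\cdots\geq\lambda_n$, and put
$$
\mu(X)=q^{-\frac12}\max_{2\leq i\leq n}|\lambda_i|.
$$
Let $\omega\in(2,3]$ be a feasible exponent of matrix multiplication, let $\gamma=\frac{\omega-2}{\omega-1}$, and suppose that $q\leq n^{\omega-2}$. For a rational number $\e\geq0$ we give a Monte Carlo algorithm that decides the inequality $\mu(X)\leq2+\e$ exactly, with no gap assumption, in $\tO(n^{2+\gamma+\gamma^2}q^{\gamma^2})$ bit operations. Here $\tO$ hides factors polynomial in $\log n$ and in the bit length of $\e$. The same bound holds for deciding whether $X$ is Ramanujan. If $q(2+\e)^2$ is not an integer, the cost drops to $\tO(n^{2+\gamma/2}q^{(1+\gamma)/2})$. For bounded $q$ both exponents are smaller than $\omega$. They tend to $2.24$ and $2.1$ as $\omega$ tends to $9/4$.
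\end{abstract}

\maketitle

\section{Introduction}

We first fix the notation. The graph $X$ is connected, undirected and $(q+1)$-regular, where $q\geq1$, and it has $n\geq2$ vertices. Its adjacency matrix $A$ has eigenvalues $q+1=\lambda_1>\lambda_2\geq\cdots\geq\lambda_n$. The number $\e\geq0$ is rational. Logarithms have base $2$. Time is measured in \emph{bit operations}, and $\tO$ hides factors polynomial in $\log n$ and in the bit length of $\e$. Let $N$ be the sum of $n$ and this bit length. \emph{With high probability} means that the failure probability is at most $N^{-\kappa}$, where the constant $\kappa$ can be prescribed. We fix $\omega\in(2,3]$ such that two $n\times n$ matrices with $h$-bit integer entries can be multiplied in $\tO(n^\omega h)$ time, and we set
$$
\gamma=\frac{\omega-2}{\omega-1},\qquad\hbox{so that}\qquad 1-\gamma=\frac1{\omega-1}.
$$
One may take $\omega=2.3729$. According to the preprint \cite{OpenAI}, one may take any $\omega\in(9/4,3]$.

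The spectral expansion of $X$ is $q+1-q^{1/2}\mu(X)$, where
$$
\mu(X)=q^{-\frac12}\max_{2\leq i\leq n}|\lambda_i|.
$$
For fixed $q$ the Alon--Boppana theorem \cite{Nilli} gives $\mu(X)\geq2-o(1)$, so the best expanders have $\mu(X)$ near $2$. The graph $X$ is \emph{Ramanujan} if every eigenvalue other than $\pm(q+1)$ has absolute value at most $2q^{1/2}$ \cite{LPS}.

For $\e>0$, Huang \cite{Huang} used counts of geodesic cycles to estimate whether $\mu(X)\leq2+\e$ in $O(n^\omega\log\log_{1+\e}n)$ arithmetic operations. As he remarks, the answer can be wrong when $\e$ is not small enough. Two other kinds of methods apply to this question.

Numerical methods approximate $\mu(X)$ within a tolerance $\delta$. The Lanczos method with a random start needs $O(\delta^{-1/2}\log n)$ matrix-vector products \cite{KW}. Peng and Vempala \cite{PV} solved polynomially conditioned sparse systems approximately in less than matrix multiplication time, and Kelner \cite{Kelner} recently reached $\tO(qn^2\log\frac1\delta)$ time for such systems with $O(qn)$ nonzero entries. Combined with shifted inverse iteration \cite{Garber}, this approximates $\mu(X)$ in $\tO(qn^2)$ time when $\delta$ is inverse polynomial. However, the standard separation bound between $\mu(X)$ and $2+\e$, when they differ, is only $2^{-\tO(n)}$. At that accuracy the bound for a single solve is $\tO(qn^3)$.

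Exact methods test whether an integer matrix is positive semidefinite. Elimination and Krylov methods do this with few arithmetic operations, but on very long numbers. The best published bit complexity that we know comes from the characteristic polynomial (see \cite{DK}), for which Kaltofen and Villard \cite{KV} obtained an exponent of about $2.7$. For the determinant of a sparse matrix, the exponent $3-1/\omega$ is sketched in \cite{EGGSV}. Villard \cite{Villard} recently computed the characteristic polynomial in $O(n^\omega)$ ring operations. None of these bounds is below $n^\omega$ for the present values of $\omega$.

We show that for sparse graphs the exact question can be answered in fewer than $n^\omega$ bit operations.

\begin{thm}\label{thm:main}
Suppose that $q\leq n^{\omega-2}$. There is a randomized algorithm with the inputs $A$ and a rational number $\e\geq0$ that decides, correctly with high probability, whether $\mu(X)\leq2+\e$. Its running time is as follows.
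\begin{enumerate}
\item For every $\e$ it is
$$
\tO\bigl(n^{2+\gamma+\gamma^2}q^{\gamma^2}\bigr)=\tO\Bigl(n^\omega\bigl(q/n^{\omega-2}\bigr)^{\gamma^2}\Bigr).
$$
Whether $X$ is Ramanujan can be decided in the same time, again with high probability.
\item If $q(2+\e)^2$ is not an integer, it is
$$
\tO\bigl(n^{2+\gamma/2}q^{(1+\gamma)/2}\bigr)=\tO\Bigl(n^\omega\bigl(q/n^{\omega-2}\bigr)^{(1+\gamma)/2}\Bigr).
$$
\end{enumerate}
\end{thm}

Case (ii) occurs exactly when the square of the denominator of $\e$ does not divide $q$. In particular it covers every rational $\e$ with $0<\e<q^{-1/2}$. For bounded $q$ and $\omega=2.3729$ the two exponents are below $2.3454$ and $2.1359$. As $\omega\to9/4$ they tend to $2.24$ and $2.1$.

The algorithm carries out a symmetric elimination without writing down any Schur complement, since that could take $n^3$ bits. It stores a compressed form of the fractional part of a Schur complement and recovers the integer part from a short $p$-adic computation. The compression is adapted from Storjohann's outer product adjoint formula \cite{Sto15}, and from the Smith massagers and partial linearization of Birmpilis, Labahn and Storjohann \cite{BLS20,BLS23}. The use of random projections to find invariant factors goes back to \cite{EGV}. We also use Dixon lifting \cite{Dixon}, high-order lifting \cite{Sto05,PS} and the block projections of \cite{EGGSV}. Case (ii) rests on the observation in \cite{Kelner} that Dixon lifting is cheap when the matrix is trivial to invert modulo $p$.

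In \S\ref{s:schur} we compress Schur complements and use them to test one block of pivots. In \S\ref{s:sparse} we obtain a semidefiniteness test for matrices with a fast matrix-vector product. In \S\ref{s:scalar} we speed it up for matrices that are scalar modulo an integer. In \S\ref{s:algorithm} we apply both tests to $X$ and prove Theorem \ref{thm:main}.

\section{The computation of Schur complements}\label{s:schur}

In this section $B$ is a symmetric integer matrix of order $n$ whose entries have absolute value at most $2^\beta$, where $\beta=\tO(1)$ is a positive integer. We are given an integer $p\geq2$ of $\tO(1)$ bits that is coprime to every nonzero leading principal minor of $B$. Put
$$
H=n(\beta+\lceil\log np\rceil)=\tO(n).
$$
By Hadamard's inequality every minor of $B$ has absolute value at most $2^H$. A randomized procedure is always stopped when it exceeds its time bound.

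Let $B_i$ be the leading submatrix of order $i$. The empty matrix $B_0$ counts as positive definite. If $\det B_i\neq0$ and $i<j\leq n$, let $S_{i,j}$ be the Schur complement of $B_i$ in $B_j$. Its entries are minors of $B$ divided by $\det B_i$. If $i<h<j$ and $\det B_h\neq0$ as well, then
\begin{gather}\label{quotient}
S_{i,j}=\begin{pmatrix}S_{i,h}&S'\\ S'^\tr&S''\end{pmatrix},
\qquad
S_{h,j}=S''-S'^\tr S_{i,h}^{-1}S'.
\end{gather}
We use two known tools.
\begin{itemize}[leftmargin=2em]
\item \emph{Rational reconstruction} \cite[\S5.10 and Ch.~11]{GG}. A fraction whose numerator and denominator have at most $h$ bits, and whose denominator is coprime to $p$, is recovered in $\tO(h)$ time from its residue modulo the least power of $p$ above $2^{2h+1}$.
\item \emph{Modular Smith form} \cite[Ch.~7]{Sto00}. Given an $m\times m$ matrix $F$ over $\Z/\sigma\Z$, one can find invertible $L,L'$ with $LFL'={\rm diag}(g_1,\ldots,g_m)$ and $g_1\mid\cdots\mid g_m\mid\sigma$ in $\tO(m^\omega\log\sigma)$ time. In particular an invertible $F$ can be inverted in this time.
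\end{itemize}

Let $S$ be a rational matrix whose denominators are coprime to $p$. An \emph{evaluator of rate $\tau$} for $S$ is a procedure that takes $e\geq1$ and a matrix $V$ over $\Z/p^e\Z$ with $l$ columns, and returns $SV\bmod p^e$ in
$$
\tO(\tau(n+le))
$$
time. An evaluator for $S$ also serves for its submatrices. Evaluators can be combined to evaluate sums and products of a bounded number of matrices.

\begin{lem}\label{lem:dense}
Let $1\leq k\leq r\leq n$. Let $F$ be a given integer matrix with $O(r)$ rows and $O(k)$ columns whose entries have $O(H/k)$ bits.
\begin{enumerate}
\item The matrices $F$ and $F^\tr$ have evaluators of rate $rk^{\omega-2}$.
\item If $F$ is square and $\det F$ is coprime to $p$, then $F^{-1}$ has an evaluator of rate $k^{\omega-1}$.
\end{enumerate}
\end{lem}
\begin{proof}
(i): Put $e_0=\lceil n/k\rceil$. If $e\leq e_0$, reduce $F$ modulo $p^e$ and multiply by blocks of order $k$. This takes $\tO(rn+rk^{\omega-2}(k+l)e)$ time. If $e>e_0$, cut the entries of $V$ into pieces of $e_0$ digits in base $p$. This gives $O(le/e_0)$ columns, which are multiplied exactly and recombined in $\tO(rk^{\omega-2}(ke_0+le))$ time. Since $ke_0\leq2n$, both bounds are as claimed.

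(ii): We use the double-plus-one lifting of \cite{PS}. Let $w=O(k)$ be the order of $F$, let $\|\cdot\|_\infty$ be the maximal absolute row sum, and put $\varphi=w\|F\|_\infty$. Let $P$ be the least power of $p$ with $P\geq4\varphi$. Start with $E_0=0$ and $R_0=I$, write $a_t=2^t-1$, and define
\begin{gather*}
L_t=F^{-1}R_t^2\bmod P,\qquad R_{t+1}=(R_t^2-FL_t)/P,\\
E_{t+1}=E_t(I+P^{a_t}R_t)+P^{2a_t}L_t,
\end{gather*}
where $L_t$ has entries in $[0,P)$. Induction gives $FE_t=I-P^{a_t}R_t$. It also gives $\|R_t\|_\infty\leq2\varphi$, because $(2\varphi)^2/P+\varphi\leq2\varphi$. Hence $L_t$ and $R_t$ have entries of $O(H/k)$ bits, and each is computed in $\tO(k^{\omega-1}n)$ time. For some $t=O(\log2e)$ we have $E_t\equiv F^{-1}\pmod{p^e}$. The matrix $E_t$ is not formed. By its recurrence, $E_tV\bmod p^e$ takes $2t$ products of the type in (i).
\end{proof}

For a rational matrix $S$ with $r$ rows, let $G(S)$ be the subgroup of $(\Q/\Z)^r$ generated by its columns. Write $G(S)\cong\bigoplus_t\Z/d_t\Z$ with $d_{t+1}\mid d_t$, where $d_t=1$ for large $t$. We call $d_1,d_2,\ldots$ the \emph{invariants} of $S$. They depend only on $S$ modulo integer matrices, and $d_1$ is the least common denominator of $S$. By the Smith form of $d_1S$, unimodular row and column operations turn $S$ into a diagonal matrix whose $t$th entry has denominator $d_t$. Hence $S$ and $S^\tr$ have the same invariants.

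The group $G(S_{i,j})$ is a homomorphic image of a subgroup of $B_i^{-1}\Z^i/\Z^i$. Thus the invariants of $S_{i,j}$ satisfy
\begin{gather}\label{order}
\prod_td_t\ \hbox{ divides }\ \det B_i,
\qquad\hbox{and so}\qquad d_k\leq2^{H/k}.
\end{gather}

\begin{lem}\label{lem:sample}
Let $S$ be a rational $r\times r$ matrix with $\sigma S$ integral. Let $m\leq r$ and $z\geq2$. Let $U,V$ be $r\times(m+z)$ matrices with independent uniform entries in $\{0,\ldots,\sigma-1\}$. With probability at least $1-2^{3-z}$, the matrices $S$ and $U^\tr SV$ have the same first $m$ invariants.
\end{lem}
\begin{proof}
We first compare $S$ with $SV$. Unimodular matrices preserve the uniform distribution modulo $\sigma$, so we may assume that $S$ is diagonal as above. For a prime $\ell\mid\sigma$, the first $m$ rows of $V$ are dependent modulo $\ell$ with probability at most $\sum_{t<m}\ell^{t-m-z}\leq\ell^{-z}$. The sum of these bounds is at most $3\cdot2^{-z}$.

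If the rows are independent modulo every such $\ell$, they define a surjection onto $(\Z/\sigma\Z)^m$. Then $G(SV)$ maps onto $\bigoplus_{t\leq m}\Z/d_t\Z$, and it is a subgroup of $G(S)$. The invariants of a subgroup or a quotient divide those of the group, so $SV$ and $S$ have the same first $m$ invariants. The same argument applies to $(SV)^\tr$ and $U$.
\end{proof}

\begin{lem}\label{lem:peel}
Let $S$ have invariants $d_1,d_2,\ldots$. Suppose that integer vectors $u_t,v_t$ $(1\leq t\leq m)$ satisfy $u_t^\tr Sv_{t'}\equiv\delta_{tt'}/d_t\pmod\Z$. Then $x_t=d_tSv_t$ and $y_t=d_tS^\tr u_t$ are integral, and
$$
S-\sum_{t=1}^m\frac{x_ty_t^\tr}{d_t}
$$
has invariants $d_{m+1},d_{m+2},\ldots$. This remains true if $x_t$ and $y_t$ are reduced modulo $d_t$.
\end{lem}
\begin{proof}
The last assertion holds because the reduction changes the sum by an integer matrix. The vectors $x_1,y_1$ are integral since $d_1S$ is. The homomorphism $\phi:G(S)\to\Z/d_1\Z$ given by $\phi(\xi)=d_1u_1^\tr\xi$ sends $g=Sv_1$ to $1$, and $d_1g=0$. Hence $G(S)=\langle g\rangle\oplus\ker\phi$ with $\langle g\rangle\cong\Z/d_1\Z$.

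The columns of $S_1=S-x_1y_1^\tr/d_1$ are the images of the columns of $S$ under the projection $\xi\mapsto\xi-\phi(\xi)g$. So $G(S_1)=\ker\phi$, whose invariants are $d_2,d_3,\ldots$. For $t\geq2$ the numbers $y_1^\tr v_t/d_1=u_1^\tr Sv_t$ and $u_t^\tr x_1/d_1=u_t^\tr Sv_1$ are integers. Therefore $S_1v_t\equiv Sv_t$ and $u_t^\tr S_1\equiv u_t^\tr S$ modulo integer vectors. The lemma follows by induction on $m$.
\end{proof}

Let $S=S_{i,j}$ have order $r$, and let $1\leq k\leq r$. A \emph{compression of width $k$} of $S$ consists of a positive integer $\sigma$ and integer matrices $Y,C,W$ with the following properties:
\begin{itemize}[leftmargin=2em]
\item $C$ is square of order at most $2k$, possibly empty, and $\sigma\det C$ is coprime to $p$;
\item there is an integer matrix $Z$ such that
\begin{gather}\label{compression}
S=\sigma^{-1}Z+\Phi,\qquad\hbox{where }\Phi=YC^{-1}W;
\end{gather}
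\item $\sigma$ and the entries of $Y,C,W,Z$ have $O(H/k)$ bits, with an absolute implied constant.
\end{itemize}
The matrix $Z$ is not stored. By Lemma \ref{lem:dense}, the matrices $\Phi$ and $\Phi^\tr$ have evaluators of rate $rk^{\omega-2}$. If $V$ is an integer matrix with entries of $\tO(n/k)$ bits, then so are
\begin{gather}\label{ZV}
ZV=\sigma(SV-\Phi V)\qquad\hbox{and}\qquad Z^\tr V=\sigma(SV-\Phi^\tr V).
\end{gather}
Hence these two matrices are determined by their residues modulo $p^e$ for some $e=\tO(n/k)$.

\begin{lem}\label{lem:compress}
Let $S=S_{i,j}$ have order $r$, and let $1\leq K\leq r$. Given an evaluator of rate $\tau$ for $S$, a procedure $\proc{Compress}(S,K)$ runs in $\tO((\tau+rK^{\omega-2})n)$ time. With high probability it either returns a compression of width $K$, or correctly reports that $B_j$ is not positive definite.
\end{lem}
\begin{proof}
Let $d_1,d_2,\ldots$ be the invariants of $S$, and let $z$ be a large constant multiple of $\log N$. By the \emph{data of width $k$} we mean $d_1,\ldots,d_k$ together with integer vectors $x_t,y_t\in[0,d_t)^r$ for $t<k$ such that $S-\sum_{t<k}x_ty_t^\tr/d_t$ has invariants $d_k,d_{k+1},\ldots$.

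\emph{Step 1: the data of width $1$.} Choose $z$ random vectors $g\in\{0,1\}^r$. Compute each $Sg$ exactly by the evaluator and rational reconstruction. If $B_j\succ0$, then $S$ lies between $0$ and a principal submatrix of $B$ in the semidefinite order, so its entries have absolute value at most $2^\beta$. Thus we report that $B_j\not\succ0$ if some $Sg$ has an entry of absolute value above $r2^\beta$. If $S$ has an entry of absolute value above $2r2^\beta$, then flipping one coordinate of $g$ shows that each trial causes this report with probability at least $1/2$. We may therefore assume that the entries of $S$ are bounded by $2r2^\beta$.

For each of the at most $H$ primes $\ell\mid d_1$, some column of $(d_1/\ell)S$ is not integral. By the same flipping argument, $(d_1/\ell)Sg$ is nonintegral with probability at least $1/2$. So with high probability $d_1$ is the least common denominator of the vectors $Sg$.

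\emph{Step 2: from the data of width $k$ to a compression of width $k$.} Put $R=2^{\lceil H/k\rceil}$. Consider one term $xy^\tr/d$ with $d\geq2$. Let $w$ be the number of digits of $d$ in base $R$, and put $\rho=(1,R,\ldots,R^{w-1})^\tr$. Write $x=\hat x\rho$ and $y=\hat y\rho$, where the $r\times w$ matrices $\hat x,\hat y$ contain the digits. Let $\Gamma$ be the entrywise fractional part of $\rho\rho^\tr/d$. Then $xy^\tr/d-\hat x\Gamma\hat y^\tr$ is integral.

Let $C_d$ be the $w\times w$ matrix whose columns are $R\mathbf e_t-\mathbf e_{t+1}$ for $1\leq t<w$, followed by the digit vector of $d$. Here $\mathbf e_t$ is the $t$th unit vector. Then $\rho^\tr C_d=(0,\ldots,0,d)$. Replacing the first row of $C_d$ by this row shows that $|\det C_d|=d$. Moreover $\Gamma C_d$ is integral, with entries bounded by $2wR$. We compute it by rounding from an approximation of $\Gamma$ to $O(\log wR)$ bits, which is read off from the binary expansion of $1/d$. Now
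$$
\hat x\Gamma\hat y^\tr=(\hat x\Gamma C_d)\,C_d^{-1}\,\hat y^\tr.
$$

Let $C$ be the direct sum of the matrices $C_d$ over all terms with $d\geq2$. Let $Y$ consist of the blocks $\hat x\Gamma C_d$ side by side, let $W$ be the stack of the blocks $\hat y^\tr$, and put $\sigma=d_k$. By (\ref{order}) the order of $C$ is at most $k+H/\log R\leq2k$, the number $\sigma\det C$ is coprime to $p$, and $\sigma\leq R$. The entries of $\Phi=YC^{-1}W$ are bounded by $(2kR)^2$. The matrix $S-\Phi$ has invariants $d_k,d_{k+1},\ldots$. Hence $Z=\sigma(S-\Phi)$ is integral, and by Step 1 its entries have $O(H/k)$ bits. This is a compression of width $k$, obtained in $\tO(rk^{\omega-2}n)$ time.

\emph{Step 3: doubling the width.} Suppose that $k<K$. Put $k'=\min(2k,K)$ and $m=k'-k+1$. Choose $U,V$ as in Lemma \ref{lem:sample} for the matrix $Z/\sigma$. They have $\tO(k)$ columns with entries of $O(H/k)$ bits. By (\ref{ZV}) we obtain $ZV$ and $Z^\tr U$ in $\tO((\tau+rk^{\omega-2})n)$ time. Compute a modular Smith form
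$$
L(U^\tr ZV)L'\equiv{\rm diag}(g_1,g_2,\ldots)\pmod\sigma.
$$
By Lemma \ref{lem:sample}, with high probability $\sigma/g_t=d_{k+t-1}$ for all $t\leq m$. Then the first $m-1$ columns $u_t$ of $UL^\tr$ and $v_t$ of $VL'$ satisfy the hypothesis of Lemma \ref{lem:peel} for $Z/\sigma$. Adding the vectors $Zv_t/g_t$ and $Z^\tr u_t/g_t$, reduced modulo $d_{k+t-1}$, gives the data of width $k'$. The Smith form and the matrix products take $\tO(rk^{\omega-2}n)$ time.

After $O(\log2K)$ rounds of Steps 2 and 3 the width is $K$, and Step 2 gives the output.
\end{proof}

\begin{lem}\label{lem:full}
Let $S=S_{i,j}$ have order $r$. Given a compression of width $r$ and its matrix $Z$, there is an evaluator of rate $r^{\omega-1}$ for $S$. If $\det B_j\neq0$, there is also one for $S^{-1}$.
\end{lem}
\begin{proof}
The first assertion follows from (\ref{compression}) and Lemma \ref{lem:dense}. For the second, note that $\sigma S$ is the Schur complement of $-C$ in the integer matrix
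$$
F=\begin{pmatrix}-C&W\\ \sigma Y&Z\end{pmatrix}.
$$
Thus $\det F=\pm\sigma^r\det C\det B_j/\det B_i$ is coprime to $p$, and the lower right block of $F^{-1}$ is $(\sigma S)^{-1}$. Apply Lemma \ref{lem:dense}(ii) to $F$.
\end{proof}

The following procedure assumes that $B_i\succ0$ and that an evaluator for $S_{i,j}$ is given.

\begin{codebox}
\Procname{$\proc{Block}(i,j)$}
\li run $\proc{Compress}(S_{i,j},j-i)$, and \Return \const{false} if it reports $B_j\not\succ0$
\li compute $Z$ by (\ref{ZV}) with $V=I$
\li replace the evaluator for $S_{i,j}$ by that of Lemma \ref{lem:full}
\li \If $j\isequal i+1$
\li \Then compute the number $S_{i,j}$ and \Return whether it is positive
    \End
\li $h\gets\lfloor(i+j)/2\rfloor$
\li \If $\proc{Block}(i,h)$ is \const{false}
\li \Then \Return \const{false}
    \End
\li form an evaluator for $S_{h,j}$ by (\ref{quotient})
\li \Return $\proc{Block}(h,j)$
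\end{codebox}

\begin{thm}\label{thm:block}
Suppose that $B_i\succ0$ and that $S_{i,j}$ has an evaluator of rate $\tau$. Put $r=j-i$. Then $\proc{Block}(i,j)$ runs in $\tO((\tau+r^{\omega-1})n)$ time and decides with high probability whether $B_j\succ0$. In the positive case it also provides an evaluator of rate $r^{\omega-1}$ for $S_{i,j}^{-1}$.
\end{thm}
\begin{proof}
There are fewer than $2r$ calls of $\proc{Compress}$, so we may assume that all succeed. The evaluator for $S_{i,j}^{-1}$ comes from Lemma \ref{lem:full}. If $r=1$, then $B_j\succ0$ exactly when $S_{i,j}>0$. Let $r>1$. If the first recursive call returns \const{false}, then $B_h\not\succ0$ and so $B_j\not\succ0$. Otherwise $B_h\succ0$, and that call provides the evaluator for $S_{i,h}^{-1}$ needed in (\ref{quotient}). Correctness follows by induction.

Apart from its recursive calls, the procedure takes $\tO((\tau+r^{\omega-1})n)$ time by Lemma \ref{lem:compress}. A recursive call of order $r'$ receives an evaluator of rate $O(r'^{\,\omega-1})$. This evaluator is built directly from at most two compressions, so the hidden factors do not grow with the depth. The calls at depth $t\geq1$ therefore take $\tO(2^t(r/2^t)^{\omega-1}n)$ time in total. Summing over $t$ gives the bound.
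\end{proof}

\section{A semidefiniteness test for sparse matrices}\label{s:sparse}

We say that an integer matrix has \emph{cost $\nu$} if its entries have $\tO(1)$ bits, with a known bound, and its product with a vector of $h$-bit integers can be computed in $\tO(\nu h)$ time. In this section and the next we assume that
$$
n\leq\nu\leq n^{\omega-1}.
$$

We recall Dixon lifting \cite{Dixon}. Let $F$ be a square integer matrix with $\det F$ coprime to $p$, and let $v=\sum_{t<e}v_tp^t$ be the expansion of a vector in base $p$. Put $r_0=0$ and
\begin{gather}\label{dixon}
\xi_t=F^{-1}(r_t+v_t)\bmod p,\qquad r_{t+1}=(r_t+v_t-F\xi_t)/p.
\end{gather}
Then $F^{-1}v\equiv\sum_{t<e}\xi_tp^t\pmod{p^e}$. By induction, each entry of $r_t$ has absolute value at most $1$ plus the absolute sum of the corresponding row of $F$.

Now let $B$ be symmetric of order $n$ and cost $\nu$. Choose $p$ as a random prime between $N^{\kappa'}$ and $2N^{\kappa'}$, for a large constant $\kappa'$. The product of the nonzero leading principal minors of $B$ has $\tO(n^2)$ prime divisors. Hence with high probability $p$ meets the assumption of \S\ref{s:schur}. Put
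$$
b=\lceil\nu^{1-\gamma}\rceil,\qquad\tau=n\nu^\gamma,\qquad s=\lceil\tau^{1-\gamma}\rceil.
$$
Then $\nu\leq\tau\leq n^{\omega-1}$ and $b\leq s\leq n$. Moreover $n\nu/b$, $nb^{\omega-2}$ and $s^{\omega-1}$ are all $O(\tau)$.

\begin{lem}\label{lem:batch}
Suppose that $B_i\succ0$ and $i<n$. After $\tO(n\nu)$ preprocessing time, which succeeds with high probability, one can compute $S_{i,n}V\bmod p^e$ in $\tO(\tau(l+b)e)$ time for every $V$ with $l$ columns.
\end{lem}
\begin{proof}
We follow \cite{EGGSV}. Put $m=\lceil n/b\rceil$, and extend $B_i$ by an identity block to a matrix $B'$ of order $mb$. All leading principal minors of $B'$ are nonzero modulo $p$. Let $u$ be a stack of $m$ copies of $I_b$. Let $D={\rm diag}(\delta_1I_b,\ldots,\delta_mI_b)$, and put $B''=DB'D$ and
$$
\mathcal K=[\,u,\ B''u,\ \ldots,\ (B'')^{m-1}u\,].
$$
By \cite[Theorem 2.1]{EGGSV}, $\det\mathcal K$ is a nonzero polynomial in $\delta_1,\ldots,\delta_m$ over $\mathbb F_p$. Its degree is $O(n^2)$, so for random nonzero $\delta_t\in\mathbb F_p$ it is nonzero with high probability. Then over $\mathbb F_p$
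$$
B'^{-1}=D\mathcal K\mathcal H^{-1}\mathcal K^\tr D,\qquad\hbox{where }\mathcal H=\mathcal K^\tr B''\mathcal K
$$
is a block Hankel matrix with blocks of order $b$.

The blocks of $\mathcal H$ take $O(mb)=O(n)$ matrix-vector products. So does the product of $\mathcal K^\tr$ with $b$ columns, and, by Horner's rule, that of $\mathcal K$. By \cite[Appendix A]{EGGSV}, $\tO(b^\omega m)$ field operations suffice to write $\mathcal H^{-1}$ as a difference of two products of a block Hankel and a block Toeplitz matrix. Applying this formula to $b$ columns takes four polynomial matrix products, which again cost $\tO(b^\omega m)=\tO(n\nu)$.

Thus $b$ systems with matrix $B_i$ are solved modulo $p$ in $\tO(n\nu)$ time. By (\ref{dixon}), $l$ systems are solved modulo $p^e$ in $\tO(\lceil l/b\rceil en\nu)=\tO(\tau(l+b)e)$ time. The remaining products with blocks of $B$ take $\tO(\nu le)$ time.
\end{proof}

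This bound is poor for a single column at high precision. A compression removes the problem, because it allows the digits of one column to be treated as separate columns.

\begin{lem}\label{lem:refresh}
Suppose that $B_i\succ0$ and $n-i\geq b$. After the preprocessing of Lemma \ref{lem:batch}, a compression of width $b$ of $S_{i,n}$ gives an evaluator of rate $\tau$ for $S_{i,n}$. It makes no use of any earlier evaluator.
\end{lem}
\begin{proof}
Put $e_0=\lceil n/b\rceil$. If $e\leq e_0$, apply Lemma \ref{lem:batch}. Otherwise write $V=\sum_tV_tp^{te_0}$, where the $V_t$ have entries in $[0,p^{e_0})$. Together the $V_t$ have $O(le/e_0)$ columns. By (\ref{ZV}) the integer matrices $ZV_t$ are determined by $S_{i,n}V_t$ and $\Phi V_t$ modulo $p^{e'}$ for some $e'=\tO(e_0)$. Lemma \ref{lem:batch} and the evaluator for $\Phi$ give all these residues in
$$
\tO\bigl(\tau(le/e_0+b)e_0\bigr)=\tO(\tau(n+le))
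$$
time. Finally $S_{i,n}V\equiv\sigma^{-1}\sum_tZV_tp^{te_0}+\Phi V\pmod{p^e}$, and $\Phi$ has an evaluator of rate $nb^{\omega-2}=O(\tau)$.
\end{proof}

\begin{codebox}
\Procname{$\proc{Definite}(B)$}
\li $i\gets0$, and evaluate $S_{0,n}=B$ by matrix-vector products
\li \While $n-i>s$
\li \Do run $\proc{Compress}(S_{i,n},b)$, and \Return \const{false} if it reports $B\not\succ0$
\li     replace the evaluator for $S_{i,n}$ by that of Lemma \ref{lem:refresh}
\li     \If $\proc{Block}(i,i+s)$ is \const{false}
\li     \Then \Return \const{false}
        \End
\li     form an evaluator for $S_{i+s,n}$ by (\ref{quotient})
\li     $i\gets i+s$
    \End
\li \Return $\proc{Block}(i,n)$
\end{codebox}

\begin{thm}\label{thm:definite}
$\proc{Definite}(B)$ runs in $\tO(n^{2+\gamma}\nu^{\gamma^2})$ time and decides with high probability whether $B\succ0$.
\end{thm}
\begin{proof}
We use the following loop invariant: at each test of the \While condition, $B_i\succ0$ and we hold an evaluator of rate $O(\tau)$ for $S_{i,n}$. It is true for $i=0$ since $\nu\leq\tau$.

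Assume it at the start of an iteration. By Lemma \ref{lem:compress} and Theorem \ref{thm:block}, the iteration returns \const{false} only if $B\not\succ0$. Otherwise $B_{i+s}\succ0$, and $\proc{Block}$ provides an evaluator of rate $s^{\omega-1}=O(\tau)$ for $S_{i,i+s}^{-1}$. The new evaluator for $S_{i+s,n}$ calls this one once and the evaluator of Lemma \ref{lem:refresh} a bounded number of times. So the invariant is maintained, with hidden factors independent of $i$. The last line is correct by Theorem \ref{thm:block}.

Each iteration, and the last line, takes $\tO((\tau+nb^{\omega-2}+s^{\omega-1})n)=\tO(\tau n)$ time. The total is $\tO(\tau n^2/s)=\tO(n^2\tau^\gamma)=\tO(n^{2+\gamma}\nu^{\gamma^2})$.
\end{proof}

\begin{thm}\label{thm:psd}
Let $M$ be a symmetric integer matrix of order $n$ and cost $\nu$, where $n\leq\nu\leq n^{\omega-1}$. One can decide with high probability whether $M\succeq0$ in $\tO(n^{2+\gamma}\nu^{\gamma^2})$ time.
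\end{thm}
\begin{proof}
We use two results of Kaltofen and Saunders \cite{KS}. First, over a large finite field the rank is found with high probability by $\tO(n)$ matrix-vector products and $\tO(n^2)$ further operations. Working modulo a random prime, we obtain $r={\rm rank}\,M$ in $\tO(n\nu)$ time. Second, let $U$ and $L$ be unit upper and unit lower triangular Toeplitz matrices with random entries from $\{1,\ldots,N^{\kappa'}\}$. Then the leading minor of order $r$ of $UML$ is nonzero with high probability \cite[Theorem 2]{KS}.

Let $Q$ consist of the first $r$ columns of $L$. Then $MQ$ has rank $r$. The matrix $B=Q^\tr MQ\oplus I_{n-r}$ has cost $\nu$, since products with $Q$ and $Q^\tr$ are polynomial products. If $M\succeq0$, then $x^\tr Q^\tr MQx=0$ forces $MQx=0$ and hence $x=0$, so $B\succ0$. If $B\succ0$, then $M$ has $r$ positive eigenvalues, so $M\succeq0$. Apply Theorem \ref{thm:definite}.
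\end{proof}

\section{Matrices that are scalar modulo an integer}\label{s:scalar}

In this section $M$ is a symmetric integer matrix of order $n$ and cost $\nu$ with
\begin{gather}\label{scalar}
M\equiv aI\pmod p,\qquad\gcd(a,p)=1,
\end{gather}
for a given integer $p\geq2$ of $\tO(1)$ bits, which need not be prime. Then $\det M\neq0$, so $M\succeq0$ is equivalent to $M\succ0$. We add positive semidefinite matrices of decreasing rank to $M$ and then remove them one at a time. All but the last are removed by a sequence of shifts, and the last is removed by $\proc{Block}$.

Let $\|\cdot\|$ be the Euclidean or spectral norm. Fix an integer $\Lambda\geq\max(2,\|M\|)$ of $\tO(1)$ bits. In this section we put $s=\lceil\nu^{1-\gamma}\rceil$, and we let $J\geq0$ be the least integer with $4^J\geq n/s$.

We use the sparse subspace embeddings of Nelson and Nguyen \cite{NN}, rescaled as follows. For $d\leq n$ one can sample a matrix $U$ with $n$ rows, $\tO(d)$ columns and $\tO(n)$ nonzero entries, all equal to $\pm2$. For each fixed subspace of dimension $d$, with high probability $\|U^\tr x\|\geq\|x\|$ for all $x$ in that subspace. For $1\leq j\leq J$ let $U_j$ be such a matrix with $d=\lceil n/2^j\rceil$. Put $U_0=\Lambda I$ and
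$$
M_j=M+p^2\sum_{i=j}^JU_iU_i^\tr\qquad(0\leq j\leq J).
$$
Each $M_j$ has cost $\nu$ and satisfies (\ref{scalar}). Also $M_0\succ0$.

\begin{lem}\label{lem:condition}
If $M\succ0$, then with high probability the least eigenvalue of $M_j$ is at least $\Lambda^{-2^j}(2+2\|U_j\|)^{-2}$ for all $1\leq j\leq J$.
\end{lem}
\begin{proof}
Let $\theta_1\leq\cdots\leq\theta_n$ be the eigenvalues of $M$, and put $d=\lceil n/2^j\rceil$. Since $1\leq\det M\leq\theta_d^{\,d}\Lambda^n$, we have $\theta_d\geq\Lambda^{-2^j}$. With high probability $U_j$ has the embedding property on the span of orthonormal eigenvectors for $\theta_1,\ldots,\theta_d$. Let $x$ be a unit vector at distance $\eta$ from this span. Then
$$
x^\tr Mx\geq\theta_d\eta^2,\qquad\|U_j^\tr x\|\geq1-(1+\|U_j\|)\eta.
$$
If $\eta\geq(2+2\|U_j\|)^{-1}$, the first inequality gives the bound. Otherwise the second gives $\|U_j^\tr x\|^2\geq1/4$.
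\end{proof}

\begin{lem}\label{lem:walk}
Let $0\leq j<J$, and suppose that $M_j\succ0$. In $\tO(2^jn\nu)$ time one can conclude, correctly with high probability, either that $M_{j+1}\succ0$ or that $M\not\succ0$.
\end{lem}
\begin{proof}
Write $U=U_j$, and let $k=\tO(n/2^j)$ be its number of columns. For $t\geq0$ put
$$
\delta_t=\frac{p^2(p+1)}{p2^t+1},\qquad K_t=M_{j+1}+\delta_tUU^\tr.
$$
Then $K_0=M_j$ and $\delta_{t+1}>\delta_t/2$. When $K_t\succ0$, put $T_t=\delta_tU^\tr K_t^{-1}U$. For $\eta>0$ the matrix $K_t-\eta\delta_tUU^\tr$ is positive definite exactly when $\eta\|T_t\|<1$. Taking $\eta=1$ and $\eta=1/2$ gives
\begin{gather}\label{shift}
M_{j+1}\succ0\iff\|T_t\|<1,\qquad\qquad\|T_t\|<2\ \Longrightarrow\ K_{t+1}\succ0.
\end{gather}
By Lemma \ref{lem:condition} we can fix $t^*=\tO(2^j)$ such that, with high probability, $M\succ0$ implies $\|T_{t^*}\|\leq1/2$.

Let $u$ be the least integer with $2^u>2k^2$. For $t=0,1,\ldots,t^*$ we do the following, with the invariant $K_t\succ0$. Choose $\Theta(\log N)$ random vectors $g\in\{0,1\}^k$, and let $y$ be the largest absolute value of an entry of the vectors $T_t^ug$. Some entry of $T_t^u$ has absolute value at least $\|T_t\|^u/k$. Flipping a coordinate of $g$ therefore shows that, with high probability,
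$$
\|T_t\|^u/(2k)\leq y\leq k\|T_t\|^u.
$$
There are three cases, and we apply (\ref{shift}) in each.
\begin{itemize}[leftmargin=2em]
\item If $y>k$, then $\|T_t\|>1$. So $M_{j+1}\not\succ0$, and we conclude that $M\not\succ0$.
\item If $y<1/(2k)$, then $\|T_t\|<1$, and we conclude that $M_{j+1}\succ0$.
\item Otherwise $\|T_t\|^u\leq2k^2<2^u$. So $K_{t+1}\succ0$, and we continue.
\end{itemize}
If $\|T_t\|\leq1/2$, the second case occurs. Hence if no conclusion is reached by $t=t^*$, we may conclude that $M\not\succ0$.

It remains to compute $T_t^ug$ in $\tO(n\nu)$ time. The matrix $K_t^{-1}$ is the upper left block of $F^{-1}$, where
$$
F=\begin{pmatrix}M_{j+1}&p^2(p+1)U\\ -U^\tr&(p2^t+1)I_k\end{pmatrix}
\equiv\begin{pmatrix}aI&0\\ -U^\tr&I_k\end{pmatrix}\pmod p.
$$
Only the last $k$ rows of $F$ have long entries, and $kt=\tO(n)$. By Hadamard's inequality the minors of $F$ have $\tO(n)$ bits. So the entries of $T_t^ug$ are fractions of $\tO(n)$ bits with denominators coprime to $p$. It suffices to compute them modulo $p^e$ for some $e=\tO(n)$, which takes $u$ applications of (\ref{dixon}) to $F$. A system with matrix $F$ is solved modulo $p$ by substitution. The residual $r$ in (\ref{dixon}) has $\tO(n+kt)=\tO(n)$ bits in total. Thus each of the $e$ lifting steps takes $\tO(\nu)$ time, as required.
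\end{proof}

\begin{thm}\label{thm:scalar}
Let $M$ be a symmetric integer matrix of order $n$ and cost $\nu$ satisfying {\rm(\ref{scalar})}, where $n\leq\nu\leq n^{\omega-1}$. One can decide with high probability whether $M\succeq0$ in $\tO(n^{3/2}\nu^{(1+\gamma)/2})$ time.
\end{thm}
\begin{proof}
Apply Lemma \ref{lem:walk} for $j=0,\ldots,J-1$. This takes $\tO(2^Jn\nu)$ time, and shows either that $M\not\succ0$ or that $M_J\succ0$. In the latter case put
$$
B=\begin{pmatrix}M_J&pU_J\\ pU_J^\tr&I\end{pmatrix}.
$$
The Schur complement of the lower right block is $M$. Thus $B\succ0$ exactly when $M\succ0$, and we already know that $B_n\succ0$.

The matrix $B$ has order $\tO(n)$ and cost $\nu$. Modulo $p$ it is diagonal with invertible entries. So \S\ref{s:schur} applies with this $p$, and (\ref{dixon}) gives an evaluator of rate $\nu$ for every $S_{i,j}$. Split the last $\tO(n/2^J)$ indices into consecutive intervals of length at most $s$. Run $\proc{Block}$ on these intervals in order, stopping if it returns \const{false}. By Theorem \ref{thm:block} this decides whether $B\succ0$, and each call takes $\tO((\nu+s^{\omega-1})n)=\tO(n\nu)$ time. The total time is
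$$
\tO\Bigl(\Bigl(2^J+\frac n{2^Js}\Bigr)n\nu\Bigr)=\tO\bigl(n\nu\sqrt{n/s}\bigr)=\tO\bigl(n^{3/2}\nu^{(1+\gamma)/2}\bigr).\qedhere
$$
\end{proof}

\section{A fast algorithm to decide whether $\mu(X)\leq2+\e$}\label{s:algorithm}

Let $\mathbf 1$ denote the all-ones vector. The matrix $M$ below is used only through matrix-vector products.

\begin{codebox}
\Procname{$\proc{ExactExpansion}(A,\e)$}
\li read $n$, $q$ and the nonzero entries of $A$
\li write $q(2+\e)^2=a/c$ in lowest terms, with $c\geq1$
\li let $M=aI-cA^2+c(q+1)^2\mathbf 1\mathbf 1^\tr$
\li \If $c\isequal1$
\li \Then \Return whether $M\succeq0$, using Theorem \ref{thm:psd}
\li \Else \Return whether $M\succeq0$, using Theorem \ref{thm:scalar} with $p=c$
    \End
\end{codebox}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The vector $\mathbf 1$ is an eigenvector of $M$ with eigenvalue $a+c(q+1)^2(n-1)>0$. On its orthogonal complement the eigenvalues of $M$ are $a-c\lambda_i^2$ for $2\leq i\leq n$. Hence $M\succeq0$ if and only if $\mu(X)\leq2+\e$.

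The first line takes $\tO(n^2)$ time. The matrix $M$ has cost $\nu=qn$, and $n\leq\nu\leq n^{\omega-1}$ by the assumption on $q$. If $c=1$, Theorem \ref{thm:psd} gives the time $\tO(n^{2+\gamma+\gamma^2}q^{\gamma^2})$. If $c\geq2$, then $M\equiv aI\pmod c$, and Theorem \ref{thm:scalar} gives $\tO(n^{2+\gamma/2}q^{(1+\gamma)/2})$. The other forms of the two bounds follow from $(\omega-2)(1-\gamma)=\gamma$. They show that the bound in (ii) is at most that in (i), since $\gamma^2<(1+\gamma)/2$.

If $X$ is not bipartite, it is Ramanujan exactly when $\mu(X)\leq2$. If $X$ is bipartite, let $\chi$ be the $\pm1$ vector of its bipartition, which spans the eigenspace of $-(q+1)$. As above, $X$ is Ramanujan exactly when
$$
4qI-A^2+(q+1)^2(\mathbf 1\mathbf 1^\tr+\chi\chi^\tr)\succeq0.
$$
This matrix has cost $qn$, so Theorem \ref{thm:psd} applies.
\end{proof}

We close with the limits of the result. The algorithm is Monte Carlo: its error probability is small for every input, including inputs with $\mu(X)=2+\e$, but the answer is not certified. The saving over $n^\omega$ requires $q$ to be polynomially smaller than $n^{\omega-2}$. Finally, when an inverse polynomial tolerance is acceptable, the numerical methods recalled in the introduction are faster. We do not know whether the exact question can be decided in $\tO(qn^2)$ bit operations.

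\begin{thebibliography}{99}

\bibitem{BLS20} S. Birmpilis, G. Labahn and A. Storjohann, \emph{A Las Vegas algorithm for computing the Smith form of a nonsingular integer matrix}, Proc. ISSAC 2020.

\bibitem{BLS23} S. Birmpilis, G. Labahn and A. Storjohann, \emph{A fast algorithm for computing the Smith normal form with multipliers for a nonsingular integer matrix}, J. Symbolic Comput. \textbf{116} (2023).

\bibitem{Dixon} J. D. Dixon, \emph{Exact solution of linear equations using $p$-adic expansions}, Numer. Math. \textbf{40} (1982), 137--141.

\bibitem{DK} J.-G. Dumas and E. Kaltofen, \emph{Essentially optimal interactive certificates in linear algebra}, Proc. ISSAC 2014; arXiv:1401.4567.

\bibitem{EGGSV} W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann and G. Villard, \emph{Faster inversion and other black box matrix computations using efficient block projections}, Proc. ISSAC 2007; arXiv:cs/0701188.

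\bibitem{EGV} W. Eberly, M. Giesbrecht and G. Villard, \emph{On computing the determinant and Smith form of an integer matrix}, Proc. FOCS 2000.

\bibitem{Garber} D. Garber, E. Hazan, C. Jin, S. M. Kakade, C. Musco, P. Netrapalli and A. Sidford, \emph{Faster eigenvector computation via shift-and-invert preconditioning}, Proc. ICML 2016.

\bibitem{GG} J. von zur Gathen and J. Gerhard, \emph{Modern Computer Algebra}, 3rd ed., Cambridge University Press, 2013.

\bibitem{Huang} H.-W. Huang, \emph{An algorithm to evaluate the spectral expansion}, arXiv:1912.11444.

\bibitem{KS} E. Kaltofen and B. D. Saunders, \emph{On Wiedemann's method of solving sparse linear systems}, Proc. AAECC-9, Lecture Notes in Comput. Sci. \textbf{539}, 1991, 29--38.

\bibitem{KV} E. Kaltofen and G. Villard, \emph{On the complexity of computing determinants}, Comput. Complexity \textbf{13} (2004), 91--130.

\bibitem{Kelner} J. A. Kelner, \emph{Solving linear systems in $\widetilde O(mn\log\frac\kappa\epsilon)$ bit operations}, arXiv:2609.38101.

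\bibitem{KW} J. Kuczy\'nski and H. Wo\'zniakowski, \emph{Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start}, SIAM J. Matrix Anal. Appl. \textbf{13} (1992), 1094--1122.

\bibitem{LPS} A. Lubotzky, R. Phillips and P. Sarnak, \emph{Ramanujan graphs}, Combinatorica \textbf{8} (1988), 261--277.

\bibitem{NN} J. Nelson and H. L. Nguyen, \emph{OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings}, Proc. FOCS 2013.

\bibitem{Nilli} A. Nilli, \emph{On the second eigenvalue of a graph}, Discrete Math. \textbf{91} (1991), 207--210.

\bibitem{OpenAI} OpenAI, \emph{An upper bound of $9/4$ for the matrix multiplication exponent}, preprint, October 2026, \url{github.com/openai/math}.

\bibitem{PS} C. Pauderis and A. Storjohann, \emph{Deterministic unimodularity certification}, Proc. ISSAC 2012.

\bibitem{PV} R. Peng and S. Vempala, \emph{Solving sparse linear systems faster than matrix multiplication}, Proc. SODA 2021.

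\bibitem{Sto00} A. Storjohann, \emph{Algorithms for matrix canonical forms}, Ph.D. thesis, ETH Z\"urich, 2000.

\bibitem{Sto05} A. Storjohann, \emph{The shifted number system for fast linear algebra on integer matrices}, J. Complexity \textbf{21} (2005), 609--650.

\bibitem{Sto15} A. Storjohann, \emph{On the complexity of inverting integer and polynomial matrices}, Comput. Complexity \textbf{24} (2015), 777--821.

\bibitem{Villard} G. Villard, \emph{On computing the determinant over a ring}, arXiv:2611.07786.

\end{thebibliography}

\end{document}
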